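# A short proof of correct concept learnability in description logics

Claude

*Autonomous unpublished manuscript*

**Abstract** A Boolean function can be recovered from its truth table. Divroodi, Ha, Nguyen and Nguyen proved a counterpart of this fact for $\mathcal{ALC}$ extended with any of inverse roles, bounded qualified number restrictions and local reflexivity: their algorithm MiMoD recovers each concept, up to equivalence, from a suitable finite training information system. We give a short proof of their theorem, covering every run of the algorithm and the effective construction of the training system. It uses no bisimulations, Hennessy–Milner property, normalization rules or tableau algorithms, and it assumes no external result.

**Keywords** Concept learning · Learnability · Description logics · Partition refinement

## 1 Introduction

In propositional logic, a learner that is shown the whole truth table of a function can return a correct formula for it. In description logics (DLs), objects are also related to one another, and no finite table separates all inequivalent concepts. One may still ask for a fixed learner that finds every concept when it is shown the right finite data.

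The data may be given as a knowledge base or as an interpretation. We work in the latter setting, called Setting 3 in [3]:

- The learner receives a finite interpretation $\mathcal I$ and the set $C^{\mathcal I}$ of instances of an unknown concept $C$.
- It is *correct* if it returns a concept that agrees with $C$ in all interpretations, finite or infinite.

Divroodi et al. [3] proved that, in the DLs considered below, every concept has a training system on which their MiMoD algorithm is correct. They called this property *C-learnability*. This paper gives a simpler proof.

### 1.1 Related work on learnability in description logics

The closest work is [3], together with its conference version [2]. The MiMoD algorithm specializes a granulation method of Nguyen and Szałas [7]. Its analysis in [3] introduces bounded bisimulations, proves invariance and the Hennessy–Milner property for them, and identifies the computed partitions with those of largest auto-bisimulations. The training system is obtained from a normal form for concepts and from finite models supplied by cited tableau algorithms. Tran et al. [11] adapted the result to knowledge bases, building on [2]. We know of no other proof of the theorem.

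Ten Cate et al. [9] studied finite sets of examples that characterize a concept. Their constructions also use the finiteness of fragments with bounded depth and bounded numbers, and they also collect all examples up to a given size. Funk et al. [4] studied fitting algorithms for $\mathcal{ALCQI}$, including ones that search by increasing concept size. Enumeration in the style of Gold [5], combined with the finite model property, shows that *some* learner is correct on suitable data. This is weaker than the theorem of [3], which concerns MiMoD.

### 1.2 Related work on modal logics

Our Lemma 3.1 and its proof are standard [1, 8]. Lemma 3.2 adapts the classical method of unravelling and selecting witnesses [1, Sect. 2.3] to inverse roles, counting and loops. The finite model property of $\mathcal{ALCQI}$ concepts is known from Tobies [10].

Martens and Groote [6] obtained distinguishing formulas of least modal depth from a partition refinement that uses older blocks first. Their analysis goes through bounded bisimilarity. Adding up successor counts over disjoint classes, as we do in Lemma 4.1, is a familiar step in graded modal logic; see Otto [8].

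### 1.3 Our contributions

We prove Theorems 6.1 and 6.2 of [3] in full. The algorithm, the notion of a universal interpretation, its construction as a disjoint union and the closing argument of Sect. 5 are due to [3]. There are two simplifications.

The main one is that the partitions computed by MiMoD need not be characterized. One implication suffices: *if a concept of depth at most $d$ splits a block, then so does a selector of depth at most $d$.* We prove it by a single induction that looks back to an earlier moment of the same run (Lemma 4.1). This replaces all of Sect. 4 of [3] and the bisimulation argument in its Lemma 5.3.

The second is that the training system can be the disjoint union of *all* interpretations up to a computable size. Its construction then needs neither a rewriting system nor a satisfiability test. We also prove the finite model property that [3] imports.

### 1.4 The structure of this paper

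Section 2 fixes notation, and Sect. 3 constructs universal interpretations. Section 4 recalls MiMoD and bounds the depth of its output. Section 5 derives the theorem, and Sect. 6 concludes.

## 2 Notation and semantics of description logics

Fix a finite signature $\Sigma$ of concept, role and individual names, and a finite set $\Phi$ of features among $I$, $Q_k$ and $\mathsf{Self}$. From now on, $k$ is the largest positive number with $Q_k\in\Phi$, or $1$ if there is none.

A *role* is a role name $r$ or, if $I\in\Phi$, an inverse $r^-$. An *atom* is a concept name or, if $\mathsf{Self}\in\Phi$, an expression $\exists r.\mathsf{Self}$. *Concepts* are built from atoms, $\top$ and $\bot$ using $\neg$, $\sqcap$, $\sqcup$ and restrictions ${\geq}h\,R.D$, where $R$ is a role, $D$ is a concept and $1\le h\le k$.

An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$. It assigns subsets to concept names, binary relations to role names and elements to individual names. The role $r^-$ denotes the converse of $r^{\mathcal I}$. We call $y$ an *$R$-successor* of $x$ if $(x,y)\in R^{\mathcal I}$. The Boolean constructors have their usual meaning, and

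$$
\begin{aligned}
x\in(\exists r.\mathsf{Self})^{\mathcal I}&\iff (x,x)\in r^{\mathcal I},\\
x\in({\geq}h\,R.D)^{\mathcal I}&\iff x\text{ has at least }h\text{ distinct }R\text{-successors in }D^{\mathcal I}.
\end{aligned}
$$

A *model* of $C$ is an interpretation $\mathcal I$ with $C^{\mathcal I}\ne\emptyset$, and $C$ is *satisfiable* if it has a model. Two concepts are *equivalent* if they have the same instances in every interpretation.

The *(modal) depth* $\mathsf{mdepth}(C)$ is the greatest number of nested restrictions in $C$. Atoms have depth $0$. We write $\mathcal L_d$ for the set of concepts of depth at most $d$.

The further constructors $\exists R.D$, $\forall R.D$, ${<}h\,R.D$ and ${\geq}0\,R.D$ of [3] are read as ${\geq}1\,R.D$, $\neg({\geq}1\,R.\neg D)$, $\neg({\geq}h\,R.D)$ and $\top$, respectively. This preserves meaning and never increases depth, so all the logics of [3] are covered.

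## 3 Universal interpretations

An interpretation is *universal for $\mathcal L_d$* if it is a model of every satisfiable concept of $\mathcal L_d$.

**Lemma 3.1** *For each $d$, one can compute a finite set $\Gamma_d\subseteq\mathcal L_d$ that contains an equivalent of every concept of $\mathcal L_d$.*

*Proof* Put $\Gamma_{-1}=\emptyset$. Let $B_d$ be the finite set of all atoms and all restrictions ${\geq}h\,R.D$ with $D\in\Gamma_{d-1}$. Let $\Gamma_d$ contain one Boolean combination of members of $B_d$ for each truth table over $B_d$.

Every concept of $\mathcal L_d$ is a Boolean combination of atoms and restrictions ${\geq}h\,R.D$ with $\mathsf{mdepth}(D)<d$. By induction, each such $D$ can be replaced by an equivalent member of $\Gamma_{d-1}$. The result has the same truth table as a member of $\Gamma_d$. □

**Lemma 3.2** *A satisfiable concept $C\in\mathcal L_d$ with $m$ subconcepts has a model with at most $(km+1)^d$ elements.*

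*Proof* Let $x\in C^{\mathcal I}$. For each subconcept ${\geq}h\,R.D$ of $C$ and each $y\in({\geq}h\,R.D)^{\mathcal I}$, choose $h$ distinct $R$-successors of $y$ in $D^{\mathcal I}$. Call them *$R$-witnesses* of $y$.

We build an interpretation $\mathcal J$ and a map $\pi:\Delta^{\mathcal J}\to\Delta^{\mathcal I}$. To *create a copy* of $y$ is to add a fresh element $p$ with $\pi(p)=y$, having the same concept names and the same loops as $y$. In round $0$, create a copy of $x$. In round $j=1,\dots,d$, take in turn each $p$ created in round $j-1$, each role $R$ and each $R$-witness $z$ of $\pi(p)$, and apply this rule:

> Unless some $R$-successor of $p$ is already a copy of $z$, create a copy $q$ of $z$ and make it an $R$-successor of $p$.

Individual names are interpreted arbitrarily. Each of the $d$ rounds multiplies the number of elements by at most $km+1$, which gives the size bound. Moreover:

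$(*)$ For every element $p$ and role $R$, the map $\pi$ sends the $R$-successors of $p$ injectively to $R$-successors of $\pi(p)$.

Indeed, $\pi$ sends edges to edges, and the test in the rule preserves injectivity at $p$. The only possible successors of the new element $q$ are $p$ and $q$, so a clash at $q$ would require $\pi(p)=z$ and $(z,z)\in R^{\mathcal I}$. But then $p$ would be its own $R$-successor and a copy of $z$, and $q$ would not have been created.

We now show, by induction on subconcepts $E$ of $C$, that

$$
p\in E^{\mathcal J}\iff\pi(p)\in E^{\mathcal I}\qquad\text{if $p$ was created in a round } j\le d-\mathsf{mdepth}(E).
$$

The atomic and Boolean cases are immediate. Let $E={\geq}h\,R.D$. All successors of $p$ were created by round $j+1\le d-\mathsf{mdepth}(D)$, so the hypothesis for $D$ applies to them.

- If $p\in E^{\mathcal J}$, then $\pi(p)\in E^{\mathcal I}$ by $(*)$.
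- If $\pi(p)\in E^{\mathcal I}$, then after round $j+1$ each of the $h$ witnesses chosen for $E$ has a copy among the $R$-successors of $p$. These copies are distinct and lie in $D^{\mathcal J}$, so $p\in E^{\mathcal J}$.

In particular, the element created in round $0$ belongs to $C^{\mathcal J}$. □

**Lemma 3.3** *For each $d$, one can construct a finite interpretation $\mathcal U_d$ that is universal for $\mathcal L_d$.*

*Proof* Let $m$ be the largest number of subconcepts of a member of $\Gamma_d$. Let $\mathcal U_d$ be the disjoint union of all interpretations with domain $\{1,\dots,n\}$, for $1\le n\le(km+1)^d$, with individual names interpreted arbitrarily. An element keeps its atoms and its successors in the union, so it satisfies the same concepts as in its own component. Universality follows from Lemmas 3.1 and 3.2. □

## 4 The concept learning algorithm

A *training information system* is a pair $(\mathcal I,X)$, where $\mathcal I$ is a finite interpretation and $X\subseteq\Delta^{\mathcal I}$. In [3], $X$ is the extension of an additional concept name $A_0$, and our $\Sigma,\Phi$ are written $\Sigma^\dagger,\Phi^\dagger$. Any further symbols interpreted by $\mathcal I$ are ignored by the algorithm.

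A set *splits* $Y$ if it contains some but not all elements of $Y$. A concept $D$ splits $Y$ if $D^{\mathcal I}$ does.

MiMoD [3] keeps a growing list of concepts $C_1,C_2,\dots$, with extensions $Y_i=C_i^{\mathcal I}$. Some of the $Y_i$, the *current blocks*, form a partition of $\Delta^{\mathcal I}$. The *selectors* are the atoms and all restrictions ${\geq}h\,R.C_i$ with $C_i$ in the list, whether or not $Y_i$ is still current. The algorithm runs as follows.

1. Start with $C_1=\top$ and the single block $Y_1=\Delta^{\mathcal I}$.
2. While $X$ splits a current block:
   - among the selectors that split some current block, choose one of least depth, say $D$, and choose a current block $Y_i$ that it splits;
   - append $C_i\sqcap D$ and $C_i\sqcap\neg D$ to the list, and replace $Y_i$ in the partition by their extensions.
3. Return the disjunction of the $C_i$ whose blocks are current and contained in $X$. The empty disjunction is $\bot$.

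Fix any run. A *moment* is a state of the run at which the loop condition is tested. A moment is *$d$-stable* if no selector of depth at most $d$ then splits a current block.

**Lemma 4.1** *At a $d$-stable moment, no concept of $\mathcal L_d$ splits a current block.*

*Proof* We use induction on $d$. Atoms are selectors of depth $0$, and the concepts that split no current block are closed under Boolean operations. It therefore suffices to treat a restriction ${\geq}h\,R.D$ with $d\ge1$ and $D\in\mathcal L_{d-1}$.

The present moment is also $(d-1)$-stable. Look back to the *first* $(d-1)$-stable moment of the run. By the induction hypothesis, $D^{\mathcal I}$ is a disjoint union of blocks $Y_i$, $i\in S$, that were current then. At every earlier moment, some selector of depth at most $d-1$ split a block, so only selectors of depth at most $d-1$ had been chosen. Hence $C_i\in\mathcal L_{d-1}$ for all $i\in S$.

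Return to the present moment, and let $n_i(x)$ be the number of $R$-successors of $x$ in $Y_i$. For $i\in S$ and $1\le g\le h$, the concept ${\geq}g\,R.C_i$ is a selector of depth at most $d$, so it splits no current block. Thus $\min(h,n_i(x))$ is constant on each current block. Since

$$
x\in({\geq}h\,R.D)^{\mathcal I}\iff\sum_{i\in S}n_i(x)\ge h\iff\sum_{i\in S}\min(h,n_i(x))\ge h,
$$

the concept ${\geq}h\,R.D$ splits no current block. □

**Lemma 4.2** *Let $\mathcal I$ be finite and $C\in\mathcal L_d$. Every run of MiMoD on $(\mathcal I,C^{\mathcal I})$ terminates and returns a concept $C'\in\mathcal L_d$ with $C'^{\mathcal I}=C^{\mathcal I}$.*

*Proof* By Lemma 4.1, as long as $C$ splits a current block, so does a selector of depth at most $d$. Hence the choice in step 2 is always possible, and all listed concepts stay in $\mathcal L_d$. Each iteration increases the number of non-empty blocks, so the loop ends. At that point $C^{\mathcal I}$ is a union of current blocks, and step 3 returns the disjunction of their concepts. □

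## 5 C-learnability in description logics

**Theorem 5.1** ([3, Theorem 6.1]) *Let $\mathcal I$ be finite and universal for $\mathcal L_d$, and let $C\in\mathcal L_d$. Every run of MiMoD on $(\mathcal I,C^{\mathcal I})$ returns a concept equivalent to $C$.*

*Proof* By Lemma 4.2, the run returns some $C'\in\mathcal L_d$ with $C'^{\mathcal I}=C^{\mathcal I}$. The concept $(C\sqcap\neg C')\sqcup(C'\sqcap\neg C)$ lies in $\mathcal L_d$ and has no instance in $\mathcal I$. By universality, it is unsatisfiable. □

**Theorem 5.2** ([3, Theorem 6.2]) *Let $C$ be a concept of $\mathcal{ALC}$ extended with any of the features $I$, $Q_k$ and $\mathsf{Self}$. There is a training information system on which every run of MiMoD returns a concept equivalent to $C$. Its underlying interpretation can be computed from $\Sigma$, $\Phi$ and $\mathsf{mdepth}(C)$ alone.*

*Proof* Put $d=\mathsf{mdepth}(C)$ and apply Theorem 5.1 to the interpretation $\mathcal U_d$ of Lemma 3.3. □

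The algorithm is not told $d$. A learner that does know $d$ can construct $\mathcal U_d$ itself and identify $C$ by asking for the one set $C^{\mathcal U_d}$. This is Corollary 7.1 of [3].

## 6 Concluding remarks

C-learnability rests on two facts. MiMoD never needs a selector deeper than the target, and one finite interpretation separates all inequivalent concepts up to that depth. The first follows directly from the rule for choosing selectors, with no description of the resulting partitions.

The second cannot be avoided. If a satisfiable concept $D\in\mathcal L_d$ has no instance in $\mathcal I$, then the targets $D$ and $\bot$ give the same training system, and no learner is correct for both. Together with Theorem 5.1, this shows that a finite interpretation lets MiMoD learn all of $\mathcal L_d$ exactly when it is universal for $\mathcal L_d$.
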